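# Fingerprinting Model Weights by Resampling the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shahabi [LS26] proved that every training algorithm that adds Gaussian noise to its weights admits a fingerprinting scheme that is *undetectable*, *robust* and *unforgeable* with respect to $\ell_2$ distance. Their proof passes through a chain of reductions from continuous learning with errors (CLWE). We give a short, elementary proof whose only cryptographic ingredient is a pseudorandom function. The trainer resamples parts of the noise until the function outputs $1$ on each of several locality-sensitive hashes of the weights, and the verifier counts the ones.

The proof also gives a stronger theorem. For $n$ weights with noise level $\sigma$ and security parameter $\lambda$, the robustness radius grows from $\tilde\Theta(\sigma\sqrt n/\lambda^{3/4})$ to $\Theta(\sigma\sqrt n/\log^2\lambda)$.

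## Contents

1. Introduction
2. Technical Overview
3. Preliminaries
4. Robust and Unforgeable Fingerprinting
5. Pseudorandom Functions from CLWE

## 1 Introduction

A trained model is often fine-tuned, quantized or pruned after it leaves its provider. *Fingerprinting* lets the provider recognize the result using a secret key chosen before training. Lin and Shahabi [LS26] recently gave cryptographic definitions for this task and showed that they can be met. This paper gives a simpler proof of their theorem.

**The model.** A scheme must accept the models it produces and reject models chosen independently of its key. Lin and Shahabi ask for three more properties against efficient adversaries who adaptively request fingerprinted models.

- *Undetectability:* the models cannot be told apart from ordinarily trained ones.
- *Robustness:* the adversary cannot find rejected weights close to a model it received.
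- *Unforgeability:* the adversary cannot find accepted weights far from all the models it received.

Their theorem covers the class $(\sigma,n)$-$\mathsf{NoisyTrain}$ of algorithms that add independent Gaussian noise of level $\sigma$ to $n$ of their weights. Assuming CLWE with binary secrets, they obtain undetectability and robustness up to the radius
$$\Delta_{\mathsf{LS}}=\Theta\!\left(\frac{\sigma\sqrt n}{\lambda^{3/4}\log^{3/2}\lambda}\right)$$
when $n=\omega(\lambda)$ [LS26, Corollary 5.5.1]. Adding encryption and pseudorandom functions (PRFs), they obtain, for each $\Delta_{\mathsf{RB}}\le\Delta_{\mathsf{LS}}$, a scheme that is robust at radius $\Delta_{\mathsf{RB}}$ and unforgeable at radius $O(\Delta_{\mathsf{RB}}+\sigma\sqrt{\lambda\log\lambda})$ [LS26, Theorem 6.1]. The second result requires $n=\omega(\lambda\log\lambda)$ and polynomial bounds on $\sigma$, $1/\sigma$ and the weights.

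### 1.1 Our results

We prove both results with one construction.

**Theorem 1.1** (Informal version of Theorem 4.2). *Assume PRFs exist. Let $\mathsf{Train}$ be in $(\sigma,n)$-$\mathsf{NoisyTrain}$ with $n\ge\lambda$, and let $0<\Delta\le\sigma\sqrt n/(120\lceil\log^2\lambda\rceil)$. Then $\mathsf{Train}$ has an undetectable fingerprinting scheme that is robust at radius $\Delta$ and unforgeable at radius $48\Delta$.*

The CLWE assumption implies that PRFs exist, by a routine argument (Section 5). Both results of [LS26] therefore follow under their original hypotheses (Corollary 4.2.1). As in that work, distance is measured on the $n$ noisy weights (Remark 3.1). Our radius also exceeds the $\tilde\Theta(\sigma\sqrt{n/\lambda})$ that [LS26] obtains under an additional conjecture.

**What becomes simpler.** The proof in [LS26] is the only earlier one we know. It reduces CLWE to a distinguishing problem for Gaussian pancakes with key-dependent shifts, and reduces that to a new problem called pancake alignment. It embeds messages by discrete Gaussian rounding. For unforgeability, it combines a Johnson–Lindenstrauss sketch with a PRF, a message authentication code, encryption and an error-correcting code.

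Of these tools we keep only the PRF and the use of random projections. Our analysis consists of two Gaussian estimates, one collision estimate, a two-step hybrid argument and Hoeffding's inequality. It uses no lemma of [LS26].

### 1.2 Related work

**Steganography.** Resampling until a keyed function takes a desired value is the method of Hopper, Langford and von Ahn [HLvA02]. Christ, Gunn and Zamir [CGZ24] prove a watermark undetectable by showing that its PRF inputs have too much entropy to repeat. We use both ideas.

**Watermarking.** Rejection sampling against a locality-sensitive hash appears in text watermarking [HZHW+24] and steganography [PGPR25]. The construction closest to ours is that of Yossef, Patashnik and Zamir [YPZ26], who score candidate outputs by a PRF of a locality-sensitive hash. They select among $N$ complete outputs of a black-box generator, and they observe that this limits the detection rate for one output to $N$ times the false-positive rate. Gaussian noise can be resampled one subspace at a time. This lets us impose many conditions on a single output and make both errors negligible.

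**Pseudorandom codes.** Christ and Gunn [CG24] use a secret permutation, hidden by pseudorandomness, to make adversarial errors behave like random ones. A secret rotation plays this role for Gaussian vectors in [LFWC25]. Our secret hashes work for the same reason. Ghentiyala and Guruswami [GG24, Section 3] tolerate subconstant error rates from one-way functions by using many short PRF-tagged blocks. Our robustness argument is a Euclidean counterpart of theirs.

**Locality-sensitive hashing.** Our hash is Boufounos's universal quantizer [Bou12], which is the hash of [DIIM04] reduced modulo $2$. The idea of obtaining unforgeable fingerprints from a secret locality-sensitive hash comes from [LS26].

## 2 Technical Overview

**How to place the fingerprint?** The key holds a one-bit PRF $F$ and hashes $H_1,\dots,H_k$, where $k=\omega(\log\lambda)$. Each $H_j$ reads $k$ random linear measurements of its input and outputs $k$ bits. Given base weights $\mathbf w$, we look for noise $\mathbf g$ with
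$$F(j,H_j(\mathbf w+\mathbf g))=1\qquad\text{for all } j\in[k].$$
Redrawing all of $\mathbf g$ until this holds would take about $2^k$ attempts. We instead meet the conditions in order. At stage $j$ we redraw only the component of $\mathbf g$ orthogonal to the measurements of the earlier hashes. Earlier conditions are preserved, and each stage takes about two attempts.

**Undetectability.** Every attempt gives a hash value with $\Omega(k)$ bits of fresh entropy, so PRF inputs almost never repeat. We may therefore replace the PRF outputs by independent coins. The decision to redraw then has nothing to do with the noise, and the final noise is exactly Gaussian, *whatever the hashes are*.

**Robustness and unforgeability.** In this idealized experiment the adversary's output $\mathbf w'$ is independent of the hashes, so we may draw the hashes last. If $\mathbf w'$ is close to a fingerprinted model, each hash agrees on the two with probability at least $7/8$, and an agreement yields a $1$. If $\mathbf w'$ is far from all the models, agreement is unlikely, and each hash yields a $1$ with probability at most $5/8$. A threshold of $3k/4$ separates the two cases.

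## 3 Preliminaries

**Notation.** Following [LS26], $D_{\mathbb R^n,\sigma}$ is the Gaussian $N(\mathbf 0,s^2\mathbf I_n)$, where throughout $s:=\sigma/\sqrt{2\pi}$. Norms are Euclidean, and floors and remainders act coordinatewise. Parameters are efficiently computable functions of $\lambda$, which is taken sufficiently large. As in [LS26], we describe the algorithms over the reals and suppress finite precision.

We use Hoeffding's inequality [Hoe63] in the following form. The average of $m$ independent $\{0,1\}$-valued variables exceeds its mean by $\epsilon$ or more with probability at most $e^{-2m\epsilon^2}$, and the same bound holds below the mean.

### 3.1 Gaussians

The first fact says that a Gaussian vector avoids any fixed small ball.

**Lemma 3.1.** *If $\mathbf z\leftarrow N(\mathbf 0,\mathbf I_d)$ and $\mathbf u\in\mathbb R^d$ is fixed, then $\Pr[\|\mathbf z-\mathbf u\|\le\sqrt d/2]\le e^{-d/5}$.*

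*Proof.* Completing the square gives $\mathbb E\,e^{-\|\mathbf z-\mathbf u\|^2/2}=2^{-d/2}e^{-\|\mathbf u\|^2/4}$. By Markov's inequality, the probability is at most $e^{d/8}2^{-d/2}\le e^{-d/5}$. ∎

The second says that a Gaussian stays spread out modulo $2$.

**Lemma 3.2.** *Let $X$ be a real Gaussian with any mean and standard deviation $\tau>0$. For every interval $J$ of length $|J|\le2$,*
$$\Pr[X\in J+2\mathbb Z]\le\frac{|J|}{2}\left(1+\frac1\tau\right).$$

*Proof.* Let $f$ be the density of $X$, and fix $t$. In the sum $\sum_{m\in\mathbb Z}f(t+2m)$, set aside a largest term, which is at most $1/(\tau\sqrt{2\pi})\le1/(2\tau)$. Since $f$ is unimodal, every other term is at most the average of $f$ over the adjacent interval of length $2$ that faces the largest term. These intervals do not overlap, so the other terms sum to at most $1/2$. Now integrate over $t\in J$. ∎

### 3.2 Cryptography

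**Definition 3.1** (Pseudorandom function [GGM86]). *A PRF is an efficiently computable family $\{F_\kappa\}_{\kappa\in\{0,1\}^\lambda}$ such that, for uniform $\kappa$, no PPT algorithm distinguishes oracle access to $F_\kappa$ from oracle access to a uniformly random function with non-negligible advantage.*

We use PRFs from $[k]\times\{0,1\}^k$ to $\{0,1\}$, where $k\le\mathrm{poly}(\lambda)$.

### 3.3 Fingerprinting

The next two definitions are those of [LS26, Sections 4.1 and 5.1]. A training algorithm is a PPT algorithm that receives a specification $\mathsf{spec}$ and sample access to a distribution $D$, and outputs a weight vector.

**Definition 3.2** ($\mathsf{NoisyTrain}$). *$\mathsf{Train}$ is in $(\sigma,n)$-$\mathsf{NoisyTrain}$ if there are a set $I$ of $n$ coordinates and PPT algorithms $\mathsf{SampleFirst},\mathsf{SampleRest}$ with the following property. For every valid $(D,\mathsf{spec})$, draw*
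$$(\mathbf w_I,\mathsf{state})\leftarrow\mathsf{SampleFirst}^D(1^\lambda,\mathsf{spec}),\qquad \mathbf g\leftarrow D_{\mathbb R^n,\sigma}$$
*independently, and then draw $\mathbf w_{-I}\leftarrow\mathsf{SampleRest}^D(1^\lambda,\mathsf{spec},\mathsf{state},\mathbf g)$. The vector $(\mathbf w_I+\mathbf g,\mathbf w_{-I})$ is distributed as $\mathsf{Train}^D(1^\lambda,\mathsf{spec})$.*

**Definition 3.3** (Fingerprinting scheme). *A fingerprinting scheme for $\mathsf{Train}$ consists of PPT algorithms $(\mathsf{Gen},\mathsf{FP},\mathsf{Ver})$ with the following properties, where $\mathsf{sk}\leftarrow\mathsf{Gen}(1^\lambda)$.*

- **Correctness.** *For every valid $(D,\mathsf{spec})$, $\mathsf{Ver}(\mathsf{sk},\mathsf{FP}^D(\mathsf{sk},\mathsf{spec}))=1$ except with negligible probability.*
- **Soundness.** *For every fixed $\mathbf w'$, $\mathsf{Ver}(\mathsf{sk},\mathbf w')=0$ except with negligible probability.*
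- **Undetectability.** *No PPT adversary making adaptive queries $(D,\mathsf{spec})$, with $D$ described by an efficient sampler, distinguishes answers from $\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$ and answers from $\mathsf{Train}^D(1^\lambda,\mathsf{spec})$ with non-negligible advantage.*

*Now let a PPT adversary query $\mathsf{FP}$, receive a set $\mathcal W$ of models, and output $\mathbf w'$. The scheme has each property below if, for every such adversary, the stated event has negligible probability.*

- **$\mathsf{L2}(\Delta)$-robustness.** *$\mathsf{Ver}(\mathsf{sk},\mathbf w')=0$, and $\|\mathbf w'_I-\mathbf w_I\|\le\Delta$ for some $\mathbf w\in\mathcal W$.*
- **$\mathsf{L2}(\Delta)$-unforgeability.** *$\mathsf{Ver}(\mathsf{sk},\mathbf w')=1$, and $\|\mathbf w'_I-\mathbf w_I\|>\Delta$ for all $\mathbf w\in\mathcal W$.*

**Remark 3.1.** We have made explicit that distance is measured on $I$, which matters only when some weights carry no noise. For robustness, this is stronger than measuring the whole vector. For unforgeability, it is the sense in which [LS26, Theorem 6.1] holds. The proof there is written for the case in which $I$ contains every coordinate. In general its verifier reads only the $n$ noisy coordinates, and so accepts arbitrary changes to the others.

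## 4 Robust and Unforgeable Fingerprinting

Section 4.1 describes the hash, and Section 4.2 gives the scheme and its guarantees. Sections 4.3 and 4.4 contain the security proof.

### 4.1 Hashing weights

A *random hash at scale $r>0$* is the map $H:\mathbb R^n\to\{0,1\}^k$ given by
$$H(\mathbf x)=\lfloor \mathbf A\mathbf x/r+\mathbf b\rfloor\bmod 2,$$
where $\mathbf A\in\mathbb R^{k\times n}$ has independent $N(0,1)$ entries and $\mathbf b$ is independent and uniform in $[0,2)^k$. Boufounos [Bou12] computes its collision probability exactly. We need only the following bounds.

**Lemma 4.1** (Collisions). *Fix $\mathbf x,\mathbf x'\in\mathbb R^n$ and let $u=\|\mathbf x-\mathbf x'\|/r$. Then*
$$1-ku\;\le\;\Pr_H[H(\mathbf x)=H(\mathbf x')]\;\le\;e^{-k\min(u,1)/4}.$$

*Proof.* Assume $u>0$. For a row $\mathbf a$ of $\mathbf A$, let $T\in[0,1]$ be the distance from $\mathbf a^\top(\mathbf x-\mathbf x')/r\sim N(0,u^2)$ to $2\mathbb Z$. The offset is uniform modulo $2$, so given $\mathbf a$, the two hash bits for this row differ with probability exactly $T$. The rows are independent, so the collision probability is $(1-\mathbb ET)^k$.

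The lower bound follows from $\mathbb ET\le\mathbb E|N(0,u^2)|\le u$. For the upper bound, let $\mu=\min(u,1)$. Lemma 3.2 gives $\Pr[T\le t]\le t(1+1/u)\le2t/\mu$ for $t\in[0,1]$. Hence
$$\mathbb ET\ge\int_0^{\mu/2}(1-2t/\mu)\,dt=\mu/4.\qquad∎$$

### 4.2 Fingerprinting construction

Let $\mathsf{Train}$ be in $(\sigma,n)$-$\mathsf{NoisyTrain}$ with $n=\mathrm{poly}(\lambda)$. Choose an integer $k$ and a radius $\Delta$ with
$$k=\omega(\log\lambda),\qquad 2k^2\le n,\qquad 0<\Delta\le\frac{\sigma\sqrt n}{120k}.\tag{1}$$
Set $r=8k\Delta$. Since $15^2>64\pi$, we have
$$r\le\sigma\sqrt n/15\le s\sqrt{n/32}.\tag{2}$$

**$\mathsf{Gen}(1^\lambda)$**

1. Sample a PRF $F=F_\kappa$.
2. Sample independent random hashes $H_1,\dots,H_k$ at scale $r$, with $H_j$ given by $(\mathbf A_j,\mathbf b_j)$.
3. **return** $\mathsf{sk}=(\kappa,H_1,\dots,H_k)$.

Let $\Pi_j$ be the orthogonal projection onto $\ker\mathbf A_1\cap\dots\cap\ker\mathbf A_{j-1}$, with $\Pi_1=\mathbf I_n$.

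**$\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$**

1. Sample $(\mathbf w_I,\mathsf{state})\leftarrow\mathsf{SampleFirst}^D(1^\lambda,\mathsf{spec})$ and $\mathbf g\leftarrow D_{\mathbb R^n,\sigma}$.
2. For each stage $j=1,\dots,k$, repeat the following at most $k$ times.
   - (a) Sample a fresh $\mathbf g'\leftarrow D_{\mathbb R^n,\sigma}$ and replace $\mathbf g$ by $(\mathbf I_n-\Pi_j)\mathbf g+\Pi_j\mathbf g'$.
   - (b) If $F(j,H_j(\mathbf w_I+\mathbf g))=1$, end the stage.
3. Sample $\mathbf w_{-I}\leftarrow\mathsf{SampleRest}^D(1^\lambda,\mathsf{spec},\mathsf{state},\mathbf g)$.
4. **return** $(\mathbf w_I+\mathbf g,\mathbf w_{-I})$.

**$\mathsf{Ver}(\mathsf{sk},\mathbf w')$**

1. **return** $1$ if $\sum_{j=1}^kF(j,H_j(\mathbf w'_I))\ge3k/4$, and $0$ otherwise.

#### 4.2.1 Construction guarantees

**Theorem 4.2** (Fingerprinting from PRFs). *Assume $F$ is a PRF and the parameters satisfy (1). Then $(\mathsf{Gen},\mathsf{FP},\mathsf{Ver})$ is an undetectable fingerprinting scheme for $\mathsf{Train}$ that is $\mathsf{L2}(\Delta)$-robust and $\mathsf{L2}(48\Delta)$-unforgeable.*

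*Proof.* All three algorithms are efficient. In particular, $\mathsf{FP}$ trains once and resamples at most $k^2$ times. The five required properties are Lemmas 4.3–4.6 below. ∎

**Corollary 4.2.1** (The Lin–Shahabi theorem, strengthened). *Assume either that PRFs exist, or that binary-secret CLWE (Definition 5.1) is hard for some $\gamma\le\mathrm{poly}(\lambda)$ and $\beta=o(1)$. Let $\mathsf{Train}$ be in $(\sigma,n)$-$\mathsf{NoisyTrain}$ with $\sigma>0$ and $\lambda\le n\le\mathrm{poly}(\lambda)$, and put*
$$\Delta^*=\frac{\sigma\sqrt n}{240\lceil\log^2\lambda\rceil}.$$
*For every $0\le\Delta_{\mathsf{RB}}\le\Delta^*$, there is an undetectable fingerprinting scheme for $\mathsf{Train}$ that is $\mathsf{L2}(\Delta_{\mathsf{RB}})$-robust and $\mathsf{L2}(48(\Delta_{\mathsf{RB}}+\sigma))$-unforgeable.*

*Proof.* By Proposition 5.1, PRFs exist in both cases. Apply Theorem 4.2 with $k=\lceil\log^2\lambda\rceil$ and $\Delta=\Delta_{\mathsf{RB}}+\sigma$. For large $\lambda$ we have $2k^2\le n$ and $\sigma\le\Delta^*$, so (1) holds. ∎

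The hypotheses of [LS26, Corollary 5.5.1] and of [LS26, Theorem 6.1] each imply those above. Moreover, $\Delta^*\ge\Delta_{\mathsf{LS}}$ for large $\lambda$, and $48(\Delta_{\mathsf{RB}}+\sigma)=O(\Delta_{\mathsf{RB}}+\sigma\sqrt{\lambda\log\lambda})$. Both results follow. So do [LS26, Corollaries 5.5.2 and 6.1.1], without the conjecture on pancake alignment that they assume.

### 4.3 Hybrids

Fix a PPT adversary $\mathcal A$ that makes at most $q=\mathrm{poly}(\lambda)$ queries. Its *view* consists of its random tape, its queries and the answers. The view determines the restrictions $\mathbf x_1,\mathbf x_2,\dots$ of the answers to $I$, and the restriction $\mathbf x'=\mathbf w'_I$ of the output. Each experiment below outputs the view and the verifier's decision. If $\mathcal A$ is a distinguisher, we omit verification.

- $G_0$ is the real experiment. We sample $\mathsf{sk}$, run $\mathcal A$ with oracle $\mathsf{FP}$, and run $\mathsf{Ver}$ on its output.
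- $G_1$ is $G_0$ with $F$ replaced by a uniformly random function.
- $G_2$ answers every evaluation of $F$ in Step 2(b) with a new fair coin, even if the input has occurred before, and records the input with the coin. It also draws fair coins $c_1,\dots,c_k$. The verifier's evaluation at $(j,H_j(\mathbf x'))$ returns the largest coin recorded with that input, or $c_j$ if there is none.

### 4.4 Security proofs

**Claim 4.1.** *The outputs of $G_0$ and $G_2$ are computationally indistinguishable.*

*Proof.* $G_0$ and $G_1$ are indistinguishable because $F$ is a PRF. If the random function in $G_1$ is sampled lazily, then $G_1$ and $G_2$ proceed identically until an input repeats in Step 2(b). It remains to bound the probability of a repeat in $G_2$.

List the $k^2$ rows of $\mathbf A_1,\dots,\mathbf A_k$ in order. For a row $\mathbf a$, let $\mathbf a^\perp$ be its component orthogonal to all earlier rows. Given those rows, $\mathbf a^\perp$ is a standard Gaussian in a space of dimension at least $n-k^2\ge n/2$. By Lemma 3.1, except with probability $k^2e^{-n/10}$, every row satisfies $\|\mathbf a^\perp\|\ge\sqrt{n/8}$. Fix hashes with this property.

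Consider one attempt in stage $j$, and condition on everything that precedes it. The new hash value is
$$\lfloor\mathbf v+\mathbf A_j\Pi_j\mathbf g'/r\rfloor\bmod2$$
for a fixed vector $\mathbf v$. Reveal the coordinates of $\mathbf A_j\Pi_j\mathbf g'/r$ in order. The coordinate for row $\mathbf a$ is $(\Pi_j\mathbf a)^\top\mathbf g'/r$. The component of $\Pi_j\mathbf a$ orthogonal to the preceding rows of $\mathbf A_j\Pi_j$ is $\mathbf a^\perp$. Given the preceding coordinates, this coordinate is therefore Gaussian with standard deviation $s\|\mathbf a^\perp\|/r$, which is at least $2$ by (2).

By Lemma 3.2 with $|J|=1$, each hash bit takes either value with conditional probability at most $3/4$. So the new input equals any particular earlier input with probability at most $(3/4)^k$. There are at most $qk^2$ attempts, and the probability of a repeat is at most
$$k^2e^{-n/10}+(qk^2)^2(3/4)^k=\mathrm{negl}(\lambda).\qquad∎$$

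**Claim 4.2.** *In $G_2$, the view is distributed exactly as in an interaction with $\mathsf{Train}$, and it is independent of $(H_1,\dots,H_k,c_1,\dots,c_k)$.*

*Proof.* Fix the hashes, the $c_j$, and the sequence of coins for Step 2(b). This fixes the number of attempts in every stage of every query. In each query, the final $\mathbf g$ is then computed from fresh Gaussians by a predetermined sequence of updates 2(a).

Each update preserves the distribution $D_{\mathbb R^n,\sigma}$, since its result is a centered Gaussian with covariance $s^2(\mathbf I_n-\Pi_j)+s^2\Pi_j=s^2\mathbf I_n$. Thus the final $\mathbf g$ has this distribution and is independent of the earlier interaction and of $(\mathbf w_I,\mathsf{state})$. By Definition 3.2, each answer is a fresh sample from $\mathsf{Train}$. This holds for every choice of the values we fixed, which proves independence. ∎

The two claims give the first property at once.

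**Lemma 4.3** (Undetectability). *The scheme is undetectable.* ∎

The winning conditions for robustness and unforgeability can be checked efficiently from the view and the decision. By Claim 4.1, it suffices to bound their probabilities in $G_2$.

Stages after the $j$th change $\mathbf g$ only by vectors in $\ker\mathbf A_j$. This gives the following observation, which we use in both proofs:
$$\text{the last input evaluated in stage } j \text{ of query } p \text{ is } (j,H_j(\mathbf x_p)).\tag{3}$$

**Lemma 4.4** (Robustness). *The scheme is $\mathsf{L2}(\Delta)$-robust.*

*Proof.* In $G_2$, every stage ends with the coin $1$, except with probability $qk2^{-k}$. In that case, by (3), the verifier's $j$th evaluation returns $1$ whenever $H_j(\mathbf x')=H_j(\mathbf x_p)$ for some $p$.

Condition on any view in which $\|\mathbf x'-\mathbf x_p\|\le\Delta=r/(8k)$ for some $p$, and fix such a $p$. By Claim 4.2 and Lemma 4.1, the $k$ events $H_j(\mathbf x')=H_j(\mathbf x_p)$ are independent, and each has probability at least $7/8$. By Hoeffding's inequality, fewer than $3k/4$ of them occur with probability at most $e^{-k/32}$. So $\mathcal A$ wins with probability at most $qk2^{-k}+e^{-k/32}=\mathrm{negl}(\lambda)$. ∎

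**Lemma 4.5** (Unforgeability). *The scheme is $\mathsf{L2}(48\Delta)$-unforgeable.*

*Proof.* By Claim 4.2, each $\mathbf x_p$ in $G_2$ is distributed as a base vector plus $D_{\mathbb R^n,\sigma}$ noise that is independent of that vector and of the earlier answers. By Lemma 3.1 and (2), except with probability $q^2e^{-n/5}$, all pairwise distances between the $\mathbf x_p$ exceed $s\sqrt n/2>2r$.

Condition on any view in which this holds and $\|\mathbf x'-\mathbf x_p\|>48\Delta=6r/k$ for all $p$. At most one $\mathbf x_p$ lies within distance $r$ of $\mathbf x'$. Let $E_j$ be the event that $H_j(\mathbf x')=H_j(\mathbf x_p)$ for some $p$. By Claim 4.2 and Lemma 4.1, for large $\lambda$,
$$\Pr[E_j]\le e^{-3/2}+qe^{-k/4}\le1/4.$$

A coin equal to $1$ ends its stage. By (3), every input recorded with $1$ therefore has the form $(j,H_j(\mathbf x_p))$. So the verifier's $j$th evaluation returns $1$ only on the event $E_j\cup\{c_j=1\}$.

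Given the view, this event depends only on $(H_j,c_j)$. By Claim 4.2, these $k$ events are independent, and each has probability at most $1-\frac34\cdot\frac12=\frac58$. By Hoeffding's inequality, at least $3k/4$ of them occur with probability at most $e^{-k/32}$. So $\mathcal A$ wins with probability at most $q^2e^{-n/5}+e^{-k/32}=\mathrm{negl}(\lambda)$. ∎

**Lemma 4.6** (Correctness and soundness). *The scheme is correct and sound.*

*Proof.* Translating all hash inputs by a fixed vector only shifts each $\mathbf b_j$ modulo $2$, which preserves the distribution of the key.

For soundness, we may therefore assume $\mathbf w'=\mathbf 0$. Apply Lemma 4.5 to the adversary that makes no queries and outputs $\mathbf 0$.

For correctness, condition on $\mathbf w_I$, which is independent of the key. We may likewise assume $\mathbf w_I=\mathbf 0$. Apply Lemma 4.4 to the training algorithm that outputs pure noise and the adversary that makes one query and outputs the answer. ∎

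### 4.5 Discussion

Apart from the PRF advantage, every error term above is $\mathrm{poly}(q,k)\,e^{-\Omega(k)}$, and the largest radius is $\Theta(\sigma\sqrt n/k)$. The choice $k=\lceil\log^2\lambda\rceil$ gives the negligible errors that the theorem requires. A larger $k$ gives smaller errors at a smaller radius. We have not optimized constants, and our comparison with [LS26] is asymptotic.

Our argument bypasses pancake alignment and says nothing about the hardness of that problem. Like [LS26], it does not treat adversaries with a verification oracle.

## 5 Pseudorandom Functions from CLWE

PRFs are among the hypotheses of [LS26, Theorem 6.1]. This section is needed only because [LS26, Corollary 5.5.1] assumes CLWE alone. The argument is standard.

**Definition 5.1** (Binary-secret CLWE [BRST21; GVV22]). *Let $\mathbf t$ be uniform in $\lambda^{-1/2}\{\pm1\}^\lambda$. A CLWE sample is $(\mathbf y,\gamma\mathbf t^\top\mathbf y+e\bmod1)$, where $\mathbf y\leftarrow D_{\mathbb R^\lambda,1}$ and $e\leftarrow D_{\mathbb R,\beta}$. In a null sample, the second entry is instead independent and uniform in $[0,1)$. The problem is hard if no PPT algorithm distinguishes oracles for the two kinds of samples with non-negligible advantage.*

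We use two classical theorems. First, pseudorandom generators exist if there are two polynomial-time samplable ensembles that are computationally indistinguishable but have statistical distance at least $1/2$ for all large $\lambda$ [Gol90]. Second, pseudorandom generators yield PRFs of every polynomial input length [GGM86].

**Proposition 5.1.** *If binary-secret CLWE is hard for some $\gamma\le\mathrm{poly}(\lambda)$ and $\beta=o(1)$, then PRFs exist.*

*Proof.* Take $4\lambda$ samples from either oracle and round every number to $\lambda$ binary places. The two resulting ensembles are computationally indistinguishable, and both can be sampled in polynomial time up to negligible statistical error.

Say that a secret $\mathbf t$ *fits* a sample $(\mathbf y,z)$ if $z-\gamma\mathbf t^\top\mathbf y$ is within $1/8$ of an integer. Rounding changes this quantity negligibly. The true secret fits each CLWE sample with probability $1-o(1)$, so it fits at least $3\lambda$ of them with probability $1-o(1)$.

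A fixed secret fits each null sample independently with probability $1/4+o(1)$. By Hoeffding's inequality and a union bound, the probability that some secret fits $3\lambda$ null samples is at most $2^\lambda e^{-(2-o(1))\lambda}=o(1)$. The ensembles thus have statistical distance $1-o(1)$, and the two theorems apply. ∎
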